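# The Spectrum of Random Alignment Kernel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hermitian matrix whose $(i,j)$ entry is the phase of the rotation that best aligns two noisy images, and is zero when the aligned correlation falls below a threshold. This is the class averaging matrix of cryo-electron microscopy and the input of angular synchronization. We determine its outlying eigenvalues and leading eigenvectors when the images are high-dimensional and so noisy that nearly all alignments are wrong. The matrix behaves like a spiked Wigner matrix, but the spike contains a term that is missing from the independent-error models used to analyze it so far. Because of this term, pure noise produces outliers above an explicit graph degree. For multi-reference alignment we obtain the sharp signal-to-noise threshold of the eigenvector method. On the complete graph, this threshold stops improving once the number of samples reaches the signal length, at $1/(2+\sqrt2)$ times the threshold of pairwise alignment.

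## 1. Introduction

Many spectral algorithms begin by aligning their data in pairs. Angular synchronization [17], class averaging in cryo-electron microscopy [19] and vector diffusion maps [18] store the estimated rotations in a matrix and compute its leading eigenvectors. They are meant for data so noisy that most of these rotations are wrong, and the basic question is how much noise they tolerate.

In this paper an image is a real function on a polar grid with $m$ rings and $L$ angles, so it has $p=mL$ pixels. The case $m=1$ is that of periodic signals. The group $\mathbb Z_L$ acts by $(\rho_ty)(r,t')=y(r,t'-t)$. We observe $Y_i=X_i+Z_i$, $1\le i\le n$, where the clean images $X_i$ are i.i.d. and the $Z_i\sim\mathcal N(0,I_p)$ are independent noise. With $e(t)=e^{2\pi \mathrm it/L}$ and a threshold $s\in[-\infty,\infty)$, put
$$c(y,y')=\Big(\frac{\langle y,\rho_ty'\rangle}{\sqrt p}\Big)_{t\in\mathbb Z_L},\qquad F(c)=\mathbf 1\{\max c\ge s\}\,e(\arg\max c).$$
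The *alignment kernel matrix* is
$$H_{ij}=F\big(c(Y_i,Y_j)\big)\quad(i\ne j),\qquad H_{ii}=0. \tag{1.1}$$

Existing predictions for $H$ at high noise replace it by a matrix with independent entries, each of them either correct or uniformly random [9, 16, 17, 19]. If the graph of retained pairs has degree $d$ and a small fraction $\pi$ of its edges is correct, that model gives the leading eigenvector a squared correlation $(1-1/(d\pi^2))_+$ with the truth. It therefore predicts that more images can compensate for any amount of noise. The entries of (1.1), however, are dependent, since each $Z_i$ enters a whole row.

Cheng and Singer [4] named this matrix as a motivation for their study of discontinuous inner-product kernels, and left its analysis open. The inner-product theory has since been extended to other data distributions, to the spectral norm and to polynomial sample sizes [5, 6, 10]. For alignment kernels, the closest work is that of El Karoui and Wu. They showed that

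1. for pure noise the spectral distribution concentrates and each angle is uniform, without identifying the spectrum [7];
2. the method is stable when the noise is weak enough to leave all pairwise distances accurate up to a common offset [8].

Our main result, Thm. 3.2, determines the outliers and leading eigenvectors of $H$ itself, for general laws of the clean images and for dense or polynomially sparse graphs. It shows that the independent model must be corrected by one explicit term, which involves the first angular harmonic of the noise. When a fraction $q$ of the pairs is retained, this has the following consequences.

- Pure noise produces $m$ outliers exactly when the degree exceeds $p/(2\log(L/q))$.
- For faint images of any object, the leading eigenvector carries only what is in their first harmonic, and its accuracy is given by a closed formula.
- For shifted copies of a white signal of length $L$ on the complete graph, the prediction of the independent model is correct when $\pi>\sqrt{2\log L/L}$. Below this level the leading eigenvector is uncorrelated with the truth for every polynomial $n$.

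The method of [4] approximates the kernel by a polynomial of bounded degree. That is not available here. The kernel is a discontinuous function of $L\to\infty$ inner products, and for $m=1$ there are as many inner products as pixels. We use instead that Gaussian averages of the argmax have derivatives of polylogarithmic $\ell^1$ norm, even when the covariance is nearly singular.

Sec. 2 reviews the tools we need from random matrix theory. Sec. 3 states the theorem and works out three examples. Sec. 4 contains the proof, and Sec. 5 discusses its scope. Some proofs are deferred to the appendices.

*Notations.* Limits are taken as $p\to\infty$, and $o(\cdot)$ for random quantities is meant in probability. We set $\Lambda=\log p$, and $\zeta\sim\mathcal N(0,I_L)$ throughout. For vectors, matrices and tensors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator or $L^2$ norm. A kernel $k$ has integral operator $T_k$, and $k*k'$ is the kernel of $T_kT_{k'}$. The positive constants $c,C$ may change from line to line.

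We write $X\prec x$, or $X=O_\prec(x)$, if $\|X\|_{L^k}\le p^{o(1)}x$ for $k=\Lambda^C$ and every fixed $C$. For a kernel, this refers to independent arguments. The relation is preserved by finite sums and products, by conditional expectations, and by maxima over $p^{O(1)}$ variables. A Gaussian polynomial of bounded degree is $\prec$ its $L^2$ norm. By Markov's inequality, $X\prec x$ gives $|X|\le p^{o(1)}x$ off an event of probability $e^{-\Lambda^C}$, for any prescribed $C$. We call such events *negligible*. The variables we integrate are $\prec p^{O(1)}$, and at most $O(\Lambda^2)$ of them are ever multiplied, so Cauchy–Schwarz allows us to discard negligible events.

## 2. Review of Spiked Matrices and Norm Inequalities

### 2.1 Spikes on a semicircular background

Let $\mu_{sc}$ be the semicircle law on $[-2,2]$. Its orthogonal polynomials are $U_0=1$, $U_1=x$ and $U_{\ell+1}=xU_\ell-U_{\ell-1}$. Put $J(\theta)=\theta+1/\theta$ for $\theta\ge1$ and $J(\theta)=2$ for $\theta\le1$. Eigenvalues are listed in decreasing order. The next lemma is the argument of [3], in a form that permits growing rank. All objects in it are deterministic and depend on $n$.

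**Lemma 2.1 (outliers and eigenvectors).** *Let $W$ be Hermitian with $\|W\|\le2+o(1)$, let $V$ satisfy $\|V^*V-I\|\to0$, and let $\Theta$ be real diagonal with $\|\Theta\|=O(1)$. Let $w$ be a vector of bounded length, put $V_+=[V,w]$, and suppose $\|V_+^*U_\ell(W)V_+\|\to0$ for each $\ell\ge1$. Let $A$ be Hermitian with $\|A-W-V\Theta V^*\|\to0$.*

*(a) If $\theta_1\ge\theta_2\ge\cdots$ are the positive entries of $\Theta$ followed by zeros, then $\max_k|\max(\lambda_k(A),2)-J(\theta_k)|\to0$.*

*(b) If $v$ is a unit eigenvector of $A$ whose eigenvalue tends to $J(\vartheta)$ with $\vartheta\ge1$, then $a=V^*v$ satisfies*
$$|a|^2\to1-\vartheta^{-2},\qquad(\Theta-\vartheta)a\to0,\qquad w^*v-w^*Va\to0.$$

*Proof.* Polynomial approximation gives
$$V_+^*\chi(W)V_+=\Big(\int\chi\,d\mu_{sc}\Big)V_+^*V_++o(1) \tag{2.1}$$
for every $\chi$ continuous near $[-2,2]$. For fixed $x>2$ let $G=(x-W)^{-1}$ and $g(x)=\int(x-t)^{-1}d\mu_{sc}(t)$. For $\vartheta>1$ we have $g(J(\vartheta))=1/\vartheta$ and $|g'(J(\vartheta))|=1/(\vartheta^2-1)$.

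The number of eigenvalues of $W+V\Theta V^*$ above $x$ equals the number of eigenvalues of $G^{1/2}V\Theta V^*G^{1/2}$ above $1$. The nonzero eigenvalues of the latter matrix are those of $(V^*GV)^{1/2}\Theta(V^*GV)^{1/2}=g(x)\Theta+o(1)$. Letting $x$ run over a fine finite grid proves (a).

If $\vartheta>1$, take $x=J(\vartheta)$. Then $v=GV\Theta a+o(1)$, and (2.1) gives
$$a=g(x)\Theta a+o(1),\qquad 1=|g'(x)|\,|\Theta a|^2+o(1),\qquad w^*v=g(x)\,w^*V\Theta a+o(1).$$
This is (b).

If $\vartheta=1$, take $x=2+\epsilon$. Then $GV\Theta a=v-\epsilon Gv+o(1)$, so $|g'(x)|\,|\Theta a|^2\le4+o(1)$. Letting $\epsilon\to0$ shows that $\Theta a\to0$, and hence $(W-2)v\to0$. Thus $v=\chi(W)v+o(1)$ whenever $\chi(2)=1$. By (2.1), $|V_+^*v|^2\le C\int\chi^2d\mu_{sc}+o(1)$, and the integral can be made arbitrarily small. ∎

### 2.2 Two norm inequalities

The non-backtracking matrix of a Hermitian matrix $W$ is $B_{(i,j),(k,l)}=W_{kl}\mathbf 1\{j=k,\ i\ne l\}$. Let $\varrho(B)$ be its spectral radius.

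**Lemma 2.2** ([2, Thm. 2.2]). *With $\tau=\max_i(\sum_j|W_{ij}|^2)^{1/2}$,*
$$\|W\|\le\tau J(\varrho(B)/\tau)+7\|W\|_\infty.$$

**Lemma 2.3** (Rudelson's inequality, [20, Thm. 5.48]). *Let $M$ have $n\ge2$ independent rows $M_i$ with common second moment $\Gamma$, and let $\epsilon^2=Cn^{-1}\log n\cdot\mathbb E\max_i|M_i|^2$. Then*
$$\mathbb E\|n^{-1}M^*M-\Gamma\|\le\max(\|\Gamma\|^{1/2}\epsilon,\epsilon^2),\qquad \mathbb E\|M\|\le\sqrt n\,(\|\Gamma\|^{1/2}+\epsilon).$$

The bound is dimension-free, so it applies to rows in a real or complex Hilbert space. We use the following consequence. Let $\omega_1,\dots,\omega_n$ be i.i.d. with $n\le p^{C}$, and let $k$ be a Hermitian kernel with $k\prec k_\infty$ and $\int|k(\omega,\cdot)|^2\prec k_2^2$. Then
$$\mathbb E\big\|\big(k(\omega_i,\omega_j)\mathbf 1_{i\ne j}\big)\big\|\le Cn\|T_k\|+p^{o(1)}(\sqrt n\,k_2+k_\infty). \tag{2.2}$$
Indeed, the matrix is four times the average of its blocks $S\times S^c$ over all subsets $S$. So it suffices to bound $(k(\omega_i,\omega_j'))$ for an independent sample $\omega'$. Given $\omega'$, the rows are independent, and their squared lengths are $\prec nk_2^2+k_\infty^2$ by Rosenthal's inequality. Their second moment is the Gram matrix of the functions $k(\cdot,\omega_j')$. These functions are in turn independent, with second moment $T_k^2$. Two applications of Lemma 2.3 give (2.2).

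## 3. Random Alignment Kernel Matrices

### 3.1 Model and Notations

Define the edge density, the degree and the normalized matrix by
$$q=\Pr(\max\zeta\ge s),\qquad d=nq,\qquad A=H/\sqrt d.$$
The complete graph is the case $s=-\infty$, $q=1$. For $h\in\mathbb R^L$ let $\Phi(h)=q^{-1}\mathbb EF(h+\zeta)$. By exchangeability, $\Phi(0)=0$ and
$$\partial_t\Phi(0)=q^{-1}\mathbb E\,\zeta_tF(\zeta)=\frac{\kappa\,e(t)}L,\qquad\kappa=\frac L{L-1}\,\mathbb E[\max\zeta-\bar\zeta\mid\max\zeta\ge s], \tag{3.1}$$
where $\bar\zeta$ is the mean of the coordinates. In our regime $\kappa\sim\sqrt{2\log(L/q)}$ (Appendix A).

The $k$-th harmonic of an image is the vector $\hat y^{(k)}\in\mathbb C^m$ with entries $L^{-1/2}\sum_te(kt)y(r,t)$. We write $\hat y=\hat y^{(1)}$. For $a\in\mathbb R^L$ put $\tilde a_k=L^{-1}\sum_te(kt)a_t$. Then
$$\widetilde{c(y,y')}_k=p^{-1/2}\langle\hat y^{(k)},\hat y'^{(k)}\rangle. \tag{3.2}$$

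A sample point is a pair $\omega=(x,z)$ consisting of a clean image and its noise, and $\omega_i=(X_i,Z_i)$. The *effective kernel* is
$$K_0(\omega,\omega')=\Phi\big(c(x,x')\big)+\frac\kappa{\sqrt p}\Big(\langle\hat x+\hat z,\hat x'+\hat z'\rangle-\langle\hat x,\hat x'\rangle\Big). \tag{3.3}$$
The first term is what one would get if every pair had its own independent noise. The second term is the correction. Let $T_0$ be the integral operator of $K_0$ on $L^2$ of the law of $\omega$. Let $\theta_1\ge\theta_2\ge\cdots$ be the positive eigenvalues of $\sqrt d\,T_0$, followed by zeros, and put
$$\theta_*=\sqrt d\,\|T_0\|,\qquad\sigma=\|T_0\|+d^{-1/2},\qquad\theta_0=\kappa\sqrt{d/p}.$$

We measure the signal in a pair by the amount it can add to the alignment score:
$$\mathcal M(h)=\mathbb E\max\big(s,\max(h+\zeta)\big),\qquad\delta(h)=\frac{\mathcal M\big((|h_t|)_t\big)-\mathcal M(0)}q.$$
Finally, $\delta$ is the supremum of $\delta(c(x,x'))$ over $x,x'$ in the support of the clean images.

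### 3.2 Statement of the Main Theorem

We impose three conditions, in which $c_0,C_0>0$ are arbitrary constants.

1. **(C.Size)** $m\le C_0L$ and $p^{c_0}\le d\le n\le p^{C_0}$.
2. **(C.Energy)** $|x|^2\le p^{1/2+o(1)}$ uniformly over the clean images.
3. **(C.Gain)** $\delta^2\le p^{-c_0}\min(\sigma,1)$.

**Remark 3.1.** Two noisy copies of an image can be aligned only when $|x|^2$ is at least of order $\sqrt p$, so (C.Energy) includes the range in which pairwise alignment breaks down. Testing $T_0$ on a coordinate of $\hat z$ gives $\|T_0\|\ge\kappa/\sqrt p$, and therefore
$$\sigma\ge\min(d,p)^{-1/2}. \tag{3.4}$$
Thus (C.Gain) holds if $\delta\le\min(d,p)^{-1/4-c}$. Eigenvectors become informative when the signal part of $T_0$ is of the much smaller order $\min(d,p)^{-1/2+o(1)}$.

**Theorem 3.2 (the spectrum of alignment kernel matrices).** *Assume (C.Size), (C.Energy) and (C.Gain).*

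*(i) If $\theta_*=O(1)$, the empirical spectral distribution of $A$ converges weakly to $\mu_{sc}$ in probability.*

*(ii) We have*
$$\max_{k\le n}\big|\max(\lambda_k(A),2)-J(\theta_k)\big|=o(1+\theta_*),$$
*and the same holds with $-A$ and $-T_0$ in place of $A$ and $T_0$.*

*(iii) Fix $k$ with $1+\theta_k\ge c(1+\theta_*)$, and let $v$ be a unit eigenvector for $\lambda_k(A)$. There is a random function $\psi\in L^2$ with*
$$\|\psi\|^2=1-\max(\theta_k,1)^{-2}+o(1),\qquad\|(\sqrt d\,T_0-\theta_k)\psi\|=o(1+\theta_*),$$
*such that, for every deterministic $\varphi$ with $\|\varphi\|_{L^4}=O(1)$,*
$$\frac1{\sqrt n}\sum_iv_i\,\overline{\varphi(\omega_i)}=\langle\psi,\varphi\rangle+o(1).$$

*(iv) With $A_0=\frac{\sqrt d}n\big(K_0(\omega_i,\omega_j)\mathbf 1_{i\ne j}\big)$, we have $\|A-A_0\|\le2+o(1+\theta_*)$.*

**Remark 3.3.** The correction can be removed using the data alone. Subtract $q\kappa p^{-1/2}\langle\hat Y_i,\hat Y_j\rangle$ from each off-diagonal $H_{ij}$. The theorem then holds with the kernel $K_0^\circ=\Phi(c(x,x'))-\kappa p^{-1/2}\langle\hat x,\hat x'\rangle$, which contains no noise. For this version $\sigma$ is computed from $K_0^\circ$, and we require in addition that $p^{-1/2}L^{-1/4}+\delta p^{-1/4}\le p^{-c_0}\sigma$. The proof in Sec. 4.4 covers both versions.

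### 3.3 Examples

We assume (C.Size) in this subsection. For a leading unit eigenvector $v$ of $A$, write $\mathcal O(\varphi)=|n^{-1/2}\sum_iv_i\overline{\varphi(\omega_i)}|^2$. The proofs are in Appendix A.

#### 3.3.1 Example: pure noise

**Corollary 3.4.** *Let $X_i=0$ and $2d\log(L/q)/p\to\vartheta^2<\infty$. The bulk of $A$ is semicircular. If $\vartheta\le1$, then $\|A\|\to2$. If $\vartheta>1$, there are exactly $m$ outliers, all converging to $\vartheta+1/\vartheta$. In that case, for $m=1$, $\mathcal O(\hat z)\to1-\vartheta^{-2}$.*

A spectral gap in $H$ is therefore not evidence of a signal. The effect resembles the "Einstein from noise" bias of template matching [1], but it arises here without any template.

#### 3.3.2 Example: faint images of an arbitrary object

Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $\mathbb E\hat x\hat x^*$, and let $w_1$ be a leading unit eigenvector.

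**Corollary 3.5.** *Suppose $|x|^2\le p^{1/2-c}\min(d,p)^{-1/4}$ for all clean images. Then Thm. 3.2 applies. Up to errors $o(1+\theta_*)$, we have $\theta_k=\theta_0(1+\mu_k)$ for $k\le m$ and $\theta_k=0$ for $k>m$.*

*Suppose also that $\mu_1>0$, that $\varphi=\langle\hat x,w_1\rangle/\sqrt{\mu_1}$ has bounded fourth moment, and that $m=1$ or $1+\mu_2\le(1-c)(1+\mu_1)$. Then*
$$\mathcal O(\varphi)=\frac{\mu_1}{1+\mu_1}\Big(1-\frac p{2d\log(L/q)\,(1+\mu_1)^2}\Big)_++o(1).$$

The first factor is the squared correlation between $\varphi$ and its noisy version $\langle\hat x+\hat z,w_1\rangle$. In this regime, aligning all pairs does no denoising beyond a linear projection.

#### 3.3.3 Example: multi-reference alignment

Let $m=1$ and $X_i=\rho_{t_i}x$ with i.i.d. shifts $t_i$. This is the high-dimensional model of [15], and the target is the function $u(\omega_i)=e(t_i)$. Write $|x|^2=\beta\sqrt L$ with $\beta\le\Lambda$. We call $x$ *white* if
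$$\max_{t\ne0}|\langle x,\rho_tx\rangle|\le\Lambda L^{-1/2}|x|^2\qquad\text{and}\qquad|\hat x|^2\le\Lambda|x|^2/L.$$
A uniformly random direction is white with probability tending to one. The fraction of retained pairs that are correctly aligned, in the independent model, is
$$\pi=q^{-1}\Pr\Big(\beta+\zeta_0\ge\max\big(s,\max_{t\ne0}\zeta_t\big)\Big).$$

**Corollary 3.6.** *Let $x$ be white and $\pi\le L^{-c}$.*

*(a) If $\liminf\pi\sqrt L/\kappa>1$, then $\mathcal O(u)=(1-1/(d\pi^2))_++o(1)$. If $\limsup\pi\sqrt L/\kappa<1$, then $\mathcal O(u)\to0$.*

*(b) Let $q=L^{-\nu+o(1)}$, $d=L^{\gamma+o(1)}$ and $\beta=b\sqrt{2\log L}$, with $0<b<\sqrt{1+\nu}-\sqrt\nu$. Then $\mathcal O(u)\to1$ if $b>b_c$ and $\mathcal O(u)\to0$ if $b<b_c$, where*
$$b_c=\sqrt{1+\nu}-\sqrt{\nu+\tfrac12\min(\gamma,1)}. \tag{3.5}$$

*(c) Suppose $\pi\sqrt L/\kappa\to0$ and $\theta_0\to\infty$. Let $S$ maximize $\operatorname{Tr}(HS)$ over positive semidefinite matrices with unit diagonal, or over those of rank one. Then $\|S-gg^*\|_F=o(n)$, where $g_i=\hat Z_i/|\hat Z_i|$.*

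*(d) For the corrected matrix of Remark 3.3 and $d\le L^{3/2-c}$, we have $\mathcal O(u)=(1-1/(d\pi^2))_++o(1)$, with no lower bound on $\pi$.*

On the complete graph, pairwise alignment starts to succeed at $b=1$. The independent model puts the threshold of synchronization at $1-\sqrt{\gamma/2}$, which reaches zero at $n=L^2$. By (3.5), the true threshold follows this curve up to $n=L$ and then stays at
$$1-\frac1{\sqrt2}=\frac1{2+\sqrt2}.$$
By (c), least squares and its semidefinite relaxation also fail below this level when $\gamma>1$. They return a consistent set of angles that depends only on the noise. Sparsifying the graph lowers the barrier, and so does the correction in (d).

## 4. Proof of the Main Theorem

Sec. 4.1 bounds the derivatives of Gaussian averages of the argmax. Sec. 4.2 uses these bounds to identify $K_0$ as the leading part of the kernel. Sec. 4.3 shows that the remainder behaves like a Wigner matrix, and Sec. 4.4 concludes. Condition (C.Size) is in force throughout, so $q\ge p^{-C_0}$.

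### 4.1 Smoothness of the Argmax

Fix $r\le4$, and let $f_1,\dots,f_r:\mathbb Z_L\to\mathbb C$ be bounded by $1$. For $b\in\mathbb R^{rL}$ and $\xi=(\xi^1,\dots,\xi^r)\sim\mathcal N(0,\Sigma)$, define
$$\Psi_\Sigma(b)=q^{-r}\,\mathbb E\prod_{a=1}^r\mathbf 1\{\max(b^a+\xi^a)\ge s\}\,f_a\big(\arg\max(b^a+\xi^a)\big).$$
Thus $\Phi$ is the case $r=1$, $f_1=e$, $\Sigma=I$. For positive definite covariances we have the heat equation
$$\frac d{d\tau}\Psi_{\Sigma+\tau E}=\frac12\sum_{i,j}E_{ij}\,\partial_i\partial_j\Psi_{\Sigma+\tau E}. \tag{4.1}$$
So $\ell^1$ bounds on derivatives control perturbations of $\Sigma$ that are small entrywise, even when they are large in norm. Raz and Tal [14] used the same principle for Boolean circuits. The argument with disjoint cones below extends that of Nazarov [13]. Related bounds for degenerate covariances appear in [11].

**Lemma 4.1 (derivative bounds).** *Fix $j\ge0$.*

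*(a) For every $h\in\mathbb R^L$ we have $\|h\|_1\le L\delta(h)$ and, when $r=1$,*
$$\|\nabla^j\Psi_I(h)-\nabla^j\Psi_I(0)\|_1\le\Lambda^C\delta(h).$$

*(b) Let $\Sigma\succ0$ and $\|\Sigma-I\|_\infty\le\Lambda^{-2}$. Let $b^a=h^a+u^a$ with $\delta(h^a)\le1$ and $\|u^a\|_\infty\le1/\Lambda$. Then $\|\nabla^j\Psi_\Sigma(b)\|_1\le\Lambda^C$.*

*Proof.* We first let $b$ be arbitrary and $\Sigma$ be as in (b). For a set $S$ of coordinates, let $\varphi_S$ be the density of $\xi_S$, and put
$$Q_S(x)=\varphi_S(x_S)\Pr(\xi_i\le x_i\text{ for all }i\notin S\mid\xi_S=x_S).$$
Then $\partial_iQ_S=Q_{S\cup i}$ for $i\notin S$, while for $i\in S$,
$$\partial_iQ_S=-(\Sigma_{SS}^{-1}x_S)_iQ_S-\sum_{l\notin S}(\Sigma_{lS}\Sigma_{SS}^{-1})_i\,Q_{S\cup l}.$$
For bounded $|S|$ the matrix $\Sigma_{SS}$ is close to the identity. By induction, $\partial_{i_1}\cdots\partial_{i_k}Q_\emptyset$ is a sum over the sets $S\supseteq\{i_1,\dots,i_k\}$ with $|S|\le k$. The term for $S$ is $Q_S$ times a polynomial in $x_S$ of degree at most $k$ with bounded coefficients.

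Decompose according to the position $t_a$ and the value $v_a$ of each maximum:
$$\Psi_\Sigma(b)=q^{-r}\sum_{t_1,\dots,t_r}\prod_af_a(t_a)\int_{[s,\infty)^r}\partial_{(1,t_1)}\cdots\partial_{(r,t_r)}Q_\emptyset(x)\,dv,\qquad x^a_t=v_a-b^a_t.$$
With $k=r+j$, it follows that
$$\|\nabla^j\Psi_\Sigma(b)\|_1\le Cq^{-r}\int_{[s,\infty)^r}\sum_S(1+|x_S|)^kQ_S(x)\,dv, \tag{4.2}$$
where $S$ has at most $k$ elements and meets each of the $r$ blocks. Since $Q_S\le Ce^{-|x_S|^2/3}$, the terms with $\|x_S\|_\infty>\Lambda$ contribute at most $p^Ce^{-\Lambda^2/8}\le p^{-2}$.

For the remaining terms, let $\mathcal C_S$ be the set of points $x'+\Sigma_{\cdot S}\lambda$ such that $x'=x$ on $S$, $x'<x$ off $S$, and $\lambda\in(0,1/\Lambda)^S$. In the inner product given by $\Sigma^{-1}$, the projection of such a point onto the convex set $\{y\le x\}$ is $x'$. Hence the sets $\mathcal C_S$ are disjoint. Regressing $\xi$ on $\xi_S$ gives
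$$\Pr(\xi\in\mathcal C_S)=Q_S(x)\det\Sigma_{SS}\int_{(0,1/\Lambda)^S}e^{-x_S\cdot\lambda-\lambda^T\Sigma_{SS}\lambda/2}\,d\lambda\ \ge\ c\Lambda^{-k}Q_S(x).$$
On $\mathcal C_S$ we have $\|\xi-x'\|_\infty\le2k/\Lambda$, so $|\max(b^a+\xi^a)-v_a|\le2k/\Lambda$ for every $a$. Summing over $S$ and integrating over $v$ in (4.2), we obtain
$$\|\nabla^j\Psi_\Sigma(b)\|_1\le\Lambda^Cq^{-r}\Pr\big(\max(b^a+\xi^a)\ge s-C/\Lambda\text{ for all }a\big)+p^{-2}. \tag{4.3}$$

Now take $r=1$ and $\Sigma=I$, and fix one of the derivatives to be $\partial_t$. Only sets $S\ni t$ then occur, and on their cones $b_t+\xi_t+C/\Lambda\ge\max(s,\max(b+\xi))$. Without the shift $C/\Lambda$, this event has probability $\partial_t\mathcal M(b)$. The shift changes the density of $\xi_t$ by a bounded factor on $[-\Lambda,\Lambda]$. Therefore
$$\|\partial_t\nabla^j\Psi_I(b)\|_1\le\Lambda^Cq^{-1}\partial_t\mathcal M(b)+2p^{-2}. \tag{4.4}$$
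The function $\mathcal M$ is convex and increasing, with $\partial_t\mathcal M(0)=q/L$. This gives $\|h\|_1\le L\delta(h)$. Writing $h^-$ for the negative part of $h$, it also gives
$$\mathcal M(0)-\mathcal M(-h^-)\le q\delta(h),\qquad\mathcal M(h)-\mathcal M(-h^-)\le2q\delta(h).$$
Integrating (4.4) along the two monotone segments from $0$ to $-h^-$ and from $-h^-$ to $h$ proves (a).

For (b), we show that the probability in (4.3) is at most $\Lambda^Cq^r$. Part (a) with $f_1=1$ gives $\Pr(\max(h^a+\zeta)\ge s)\le\Lambda^{C_1}q$ for some $C_1$. If $\Lambda^{C_1}q>1/2$, there is nothing to prove. Otherwise, independence gives $\sum_t\Pr(h^a_t+\zeta_t\ge s)\le2\Lambda^{C_1}q$. For fixed $t_1,\dots,t_r$, the density of $(u^a_{t_a}+\xi^a_{t_a}+C/\Lambda)_{a\le r}$ is at most a constant times the standard Gaussian density on $[-\Lambda,\Lambda]^r$. Its mass outside this cube is $O(e^{-\Lambda^2/8})$. A union bound over $t_1,\dots,t_r$ completes the proof. ∎

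### 4.2 Linearization of the Kernel

Let $K(\omega,\omega')=F(c(x+z,x'+z'))$ and $R=K-qK_0$. Put
$$\alpha=\delta+p^{-1/4},\qquad\eta=p^{-1/2}L^{-1/4}+\delta p^{-1/4}.$$
For independent points $\omega_1,\omega_2,\dots$ we write $K_a=K(\omega_a,\cdot)$ and $R_a=R(\omega_a,\cdot)$.

**Theorem 4.2 (linearization).** *Assume (C.Energy) and $\delta\le1$.*

*(a) $K_0\prec\alpha$, and hence $R\prec1$.*

*(b) $R*R\prec q^2\eta^2$. Consequently $\|T_R\|_{L^2\to L^k}\prec q\eta$ for $2\le k\le\Lambda^C$.*

*(c) We have*
$$\int|R_1|\prec q,\qquad\int|R_1|^2=q\big(1+O_\prec(\alpha)\big),\qquad\int|R_1R_2|^2=q^2\big(1+O_\prec(\alpha)\big).$$
*If a product of four factors $R_a$ or $\overline{R_a}$ involves $r$ distinct indices, one of which occurs only once, then its integral is $\prec q^r\alpha$.*

*Proof.* Call the integration variable $\omega=(x,z)$, and let $y_a=x_a+z_a$. It suffices to prove the integral bounds for the expectation over $z$ alone. We have
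$$c(y_a,x+z)=h^a+u^a+\xi^a,\qquad h^a=c(x_a,x),\quad u^a=c(z_a,x),\quad\xi^a=c(y_a,z).$$
As a function of $z$, the vector $\xi$ is Gaussian with covariance $\Sigma^{ab}_{tt'}=p^{-1/2}c(y_a,y_b)_{t-t'}$. Its diagonal blocks are circulant and almost surely positive definite. By (C.Energy),
$$\|h^a\|_\infty\prec1,\qquad\|u^a\|_\infty\prec p^{-1/4},\qquad\|\Sigma-I\|_\infty\prec p^{-1/2}. \tag{4.5}$$
So the size hypotheses of Lemma 4.1(b) hold off a negligible event. By (3.1) and (3.2),
$$K_0(\omega_a,\omega)=\Phi(h^a)+\nabla\Phi(0)\cdot(u^a+\xi^a).$$

**Step 1. Cancellation in the Hessian.** Let $D=\nabla^2\Phi(0)$. A cyclic shift of the argument by $v$ multiplies $F$ by $e(v)$, so $D_{t+v,t'+v}=e(v)D_{tt'}$. Hence $\sum D_{tt'}E_{tt'}=0$ for every circulant $E$, and
$$|a^TDb|\le\|D\|_1\,[a,b],\qquad[a,b]:=\max_v\Big|\frac1L\sum_te(t)a_tb_{t+v}\Big|=\max_v\Big|\sum_k\tilde a_k\tilde b_{1-k}\,e(kv)\Big|.$$
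The bracket is unchanged by a cyclic shift of either argument.

Put $\varepsilon=\delta+L^{-1/2}$, $c^{12}=c(y_1,y_2)$ and $g=c^{12}-c(x_1,x_2)$. By (3.2) and Lemma 4.1(a), every clean image satisfies
$$|\hat x^{(k)}|^2\le\sqrt p\,L^{-1}\|c(x,x)\|_1\le\delta\sqrt p. \tag{4.6}$$
Condition on the clean images. The pairs $(\tilde u^1_k,\tilde g_k)$ are centered Gaussian polynomials, independent for distinct classes $\{k,-k\}$. They satisfy
$$\mathbb E|\tilde u^1_k|^2=\frac{|\hat x^{(k)}|^2}p\le\frac\delta{\sqrt p},\qquad\mathbb E|\tilde g_k|^2=\frac{m+|\hat x_1^{(k)}|^2+|\hat x_2^{(k)}|^2}p\le\varepsilon^2.$$
The sums of these variances over $k$ are $\prec p^{-1/2}$ and $O(1)$ respectively. Since $K_0(\omega_1,\omega_2)=\Phi(c(x_1,x_2))+\kappa\tilde g_1$ and $\varepsilon\le C\alpha$, part (a) follows.

Let $a,b\in\{u^1,g\}$. With at most one exception, $k$ and $1-k$ lie in different classes. Each of the corresponding products $\tilde a_k\tilde b_{1-k}$ is orthogonal to all but boundedly many of the others. So each sum in the bracket has second moment at most $C\sum_k\mathbb E|\tilde a_k|^2\cdot\max_k\mathbb E|\tilde b_k|^2$. Also $[a,c(x_1,x_2)]\le\delta\|a\|_\infty$ for any $a$. We conclude that
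$$[u^1,u^1]\prec(\delta/p)^{1/2},\qquad[u^1,c^{12}]\prec p^{-1/4}\varepsilon,\qquad[c^{12},c^{12}]\prec\varepsilon. \tag{4.7}$$
The same bounds hold with the indices $1$ and $2$ exchanged.

**Step 2. Proof of (b).** Let a superscript $[j]$ denote projection onto the $j$-th Wiener chaos in $z$. Then $\mathbb E_zR_1\overline{R_2}=q^2\sum_j\gamma_j$, where $\gamma_j=q^{-2}\langle R_1^{[j]},R_2^{[j]}\rangle$. Let $\Phi_a$ be $\Phi$ with covariance $\Sigma^{aa}$ in place of $I$. The Taylor expansions below use (4.1), (4.5) and Lemma 4.1.

*Order 0.* We have
$$q^{-1}R_a^{[0]}=\Phi_a(h^a+u^a)-\Phi(h^a)-\nabla\Phi(0)\cdot u^a=\frac12\sum_{t,t'}D_{tt'}\big(u^a_tu^a_{t'}+(\Sigma^{aa}-I)_{tt'}\big)+O_\prec(\delta p^{-1/4}+p^{-3/4}).$$
The circulant term vanishes, and the other term is $\prec(\delta/p)^{1/2}\le\delta p^{-1/4}+p^{-3/4}$. Hence $\gamma_0\prec\eta^2$.

*Order 1.* We have $q^{-1}R_a^{[1]}=G^a\cdot\xi^a$, where
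$$G^a=\nabla\Phi_a(h^a+u^a)-\nabla\Phi(0)=Du^a+E^a,\qquad\|E^a\|_1\prec\delta+p^{-1/2},\quad\|G^a\|_1\prec\alpha.$$
Then $\gamma_1=(G^1)^T\Sigma^{12}\overline{G^2}$. The columns of $\sqrt p\,\Sigma^{12}$ are cyclic shifts of $c^{12}$, and its rows are cyclic shifts of $c^{21}$. Applying (4.7) to the terms that contain some $Du^a$ gives
$$\gamma_1\prec p^{-3/4}\varepsilon\alpha+p^{-1/2}(\delta+p^{-1/2})^2\le C\eta^2.$$

*Higher orders.* Since $K_0$ is affine in $z$, we have $R_a^{[j]}=K_a^{[j]}$ for $j\ge2$. Let $\Sigma_\tau$ be the covariance of $(\xi^1,\xi^2)$ with its off-diagonal blocks multiplied by $\tau$. It is positive definite for $0\le\tau<1$. With $f_1=e$ and $f_2=\bar e$, Mehler's formula gives
$$\Psi_{\Sigma_\tau}(h+u)=q^{-2}\sum_j\tau^j\langle K_1^{[j]},K_2^{[j]}\rangle.$$
This function is continuous on $[0,1]$, and its third derivative is $\prec p^{-3/2}$ uniformly on $[0,1)$. Hence $\sum_{j\ge3}\gamma_j\prec p^{-3/2}\le\eta^2$. Its second derivative at $0$ gives
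$$\gamma_2=\frac12\sum_{t,t',l,l'}D^1_{tt'}\overline{D^2_{ll'}}\,\Sigma^{12}_{tl}\Sigma^{12}_{t'l'},\qquad D^a=\nabla^2\Phi_a(h^a+u^a).$$
Since $\|D^a-D\|_1\prec\alpha$, (4.7) yields $\gamma_2\prec p^{-1}(\varepsilon+\alpha^2)\le C\eta^2$.

This proves $R*R\prec q^2\eta^2$. The operator bound follows from $\|T_R\|^2_{L^2\to L^k}=\|T_R^2\|_{L^{k'}\to L^k}\le\|R*R\|_{L^k}$, where $k'$ is the dual exponent.

**Step 3. Proof of (c).** Consider a product of factors $K_a$, $\overline{K_a}$ or $|K_a|$ with $r$ distinct indices. Its expectation over $z$ is $q^r\Psi_\Sigma(h+u)$, where each $f_a$ is a power of $e$. Interpolate linearly from $(I,h)$ to $(\Sigma,h+u)$. The covariance is positive definite before the endpoint, and $\Psi$ is continuous at the endpoint because $F$ is continuous almost everywhere. Lemma 4.1 gives
$$\Psi_\Sigma(h+u)=\Psi_I(h)+O_\prec(p^{-1/4})=\prod_a\Big(\frac1L\sum_tf_a(t)\Big)+O_\prec(\alpha).$$
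The product is $1$ if all $f_a=1$, and it is $0$ if some $f_a$ is $e$ or $\bar e$. In particular, $\int\prod_{a\in S}|K_a|\prec q^{|S|}$. Together with $qK_0\prec q\alpha$, this shows that replacing $K$ by $R$ changes each integral by $O_\prec(q^r\alpha)$. ∎

### 4.3 Spectral Norm Bound

Let $W=A-A_0$, so that $W_{ij}=R(\omega_i,\omega_j)/\sqrt d$ for $i\ne j$. Let $(N_\ell)_{ij}$ be the sum of $W_{i_0i_1}\cdots W_{i_{\ell-1}i_\ell}$ over the non-backtracking walks from $i$ to $j$, that is, those with $i_{t-1}\ne i_{t+1}$. We use these walks as in [2, 12], with Thm. 4.2 in place of independence.

**Lemma 4.3 (the remainder is Wigner-like).** *Assume (C.Energy) and $\sqrt d\,\eta+\alpha\le p^{-c}$. Fix $\epsilon>0$ and $\ell$. With probability at least $1-e^{-c'\Lambda^2}$,*
$$\|W\|\le2+\epsilon\qquad\text{and}\qquad\|N_\ell-U_\ell(W)\|\le p^{-c'}.$$
*Moreover, the empirical spectral distribution of $W$ converges to $\mu_{sc}$ in probability.*

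*Proof.* We start with a general estimate. Take a connected loopless multigraph with $v$ vertices and $O(\Lambda^2)$ directed edges. Place independent points at its vertices and a factor $R$ on each edge. Let $I$ be an independent set of vertices. Suppose that $j\in I$ has $r_j$ distinct neighbors, and that the integral over $\omega_j$ of the factors at $j$ has modulus at most $q^{r_j}g_j$ off a negligible event. If $u$ edges do not touch $I$, then, up to a negligible additive term,
$$\Big|\mathbb E\prod R\Big|\le q^{v-1}\,(p^{o(1)})^{u}\prod_{j\in I}g_j. \tag{4.8}$$
To see this, first integrate out $I$. The edges of a spanning tree that avoid $I$ form a forest with at least $v-1-\sum r_j$ edges. Bound every other remaining factor by $p^{o(1)}$, and integrate the forest leaf by leaf using $\int|R_1|\prec q$.

**The norm.** Let $k=\lceil\Lambda^2\rceil$. Expanding $\varrho(B)^{2k}\le\|B^k\|_F^2$ gives
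$$\mathbb E\varrho(B)^{2k}\le n\sum\Big|\mathbb E\prod_tW_{i_ti_{t+1}}\Big|,$$
where the sum is over closed walks of length $2k$ that can backtrack only at times $0$ and $k$. Group the walks by shape, meaning the pattern of coincidences among their indices. Call the vertices visited at times $0$ and $k$ *exceptional*. Call any other vertex

- *single* if it is visited once;
- *regular* if it is visited twice, with the same pair of neighbors both times;
- *crossing* if it is visited twice and is not regular;
- *heavy* if it is visited at least three times.

Let $v_1$ and $v_2$ be the numbers of single and crossing vertices. Let $M$ be the total time spent at vertices that are not regular.

There are at most $(4k)^{3M}$ shapes with a given $M$. Indeed, the non-regular times and their coincidences can be chosen in at most $(2k)^{2M}$ ways. The regular times form at most $M$ intervals, and each regular time has a partner at the same vertex. Consecutive regular times have consecutive partners, because the walk does not backtrack there. So the pairing on an interval is determined by one partner and one direction.

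We take $I=I_1\cup I_2\cup I_3$, chosen as follows.

- $I_1$ consists of alternate vertices in each run of single vertices, so $|I_1|\ge v_1/2$. Here $g_j=p^{o(1)}\eta^2$ by Thm. 4.2(b).
- $I_2$ is a maximal set of crossing vertices such that $I_1\cup I_2$ is independent, so $2|I_1|+5|I_2|\ge v_2$. A crossing vertex is joined to some neighbor by exactly one edge, so $g_j=p^{o(1)}\alpha$ by Thm. 4.2(c).
- The regular vertices form at most $M$ paths of double edges. $I_3$ consists of alternate interior vertices of these paths. Here $g_j=1+p^{-c/2}$ by Thm. 4.2(c).

At most $7M$ edges do not touch $I$, and $(1+p^{-c/2})^k\le2$. If vertex $j$ is visited $n_j$ times, then $n^vd^{-k}q^{v-1}=q^{-1}\prod_jd^{1-n_j/2}$. Let $M'=M-v_1-2v_2$ be the time spent at heavy and exceptional vertices. Since $1-n_j/2\le-n_j/6$ for $n_j\ge3$, (4.8) bounds the contribution of the shape by
$$2q^{-1}d^2\,(p^{o(1)})^M(d\eta^2)^{|I_1|}\alpha^{|I_2|}d^{-M'/6}\le2q^{-1}d^2p^{-c'M}.$$
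Here we used $M\le10(|I_1|+|I_2|)+M'$. The negligible terms are harmless because there are only $e^{O(\Lambda^3)}$ walks. Summing over shapes gives $\mathbb E\varrho(B)^{2k}\le p^C$, and so $\Pr(\varrho(B)>1+\epsilon)\le e^{-c'\Lambda^2}$.

By Thm. 4.2 and Rosenthal's inequality,
$$\|W\|_\infty\prec d^{-1/2},\qquad\max_i\Big|\sum_j|W_{ij}|^2-1\Big|\prec\alpha+d^{-1/2}. \tag{4.9}$$
Lemma 2.2 now gives the norm bound.

**The polynomials.** For odd $j$, let $W^{(j)}$ have entries $W_{il}|W_{il}|^{j-1}$. For even $j$, let it be diagonal with entries $\sum_l|W_{il}|^j$. The product $W^{(j)}N_{\ell-j}$ sums over the walks that backtrack at times $1,\dots,j-1$, are unconstrained at time $j$, and do not backtrack afterwards. By telescoping,
$$N_\ell=\sum_{j=1}^\ell(-1)^{j-1}W^{(j)}N_{\ell-j}.$$
By (4.9), $\|W^{(2)}-I\|$ and $\|W^{(j)}\|$ for $j\ge3$ are polynomially small. The second claim follows by induction on $\ell$.

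**The bulk.** For $\ell\ge1$, expand $\mathbb E|\operatorname{Tr}N_\ell|^2$ over pairs of closed walks, and treat the two starting vertices as exceptional. Apply (4.8) to each of the at most two components, with $I=I_1$. Each component costs $q^{-1}$ and each exceptional vertex costs at most $\sqrt d$. The remaining vertices together cost $p^{o(1)}$. Hence $\mathbb E|\operatorname{Tr}N_\ell|^2\prec n^2/d$, and $n^{-1}\operatorname{Tr}U_\ell(W)\to0$. ∎

We also need $W$ to have no preferred direction within the range of the spike. The next lemma is proved in Appendix B.

**Lemma 4.4 (isotropy).** *Under the assumptions of Lemma 4.3, let $(\phi_a)$ be a finite family of functions whose Gram matrix has bounded norm. Suppose that $P(\omega,\omega')=\sum_a\phi_a(\omega)\overline{\phi_a(\omega')}$ satisfies*
$$P(\omega,\omega)\prec\sqrt d,\qquad P(\omega,\omega')\prec p^{-c}\sqrt d.$$
*Then $V_{ia}=\phi_a(\omega_i)/\sqrt n$ satisfies $\|V^*U_\ell(W)V\|\to0$ in probability for every $\ell\ge1$.*

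### 4.4 Proof of Thm. 3.2

**Step 1. Bounds on the effective kernel.** We claim that, for some $c>0$ and all $2\le k\le\Lambda^C$,
$$\alpha\le p^{-c},\qquad\eta\prec p^{-c}\sigma,\qquad K_0\prec\min(\sqrt\sigma,p^{-c}),\qquad\|T_0\|_{L^2\to L^k}\prec p^{-c}\sqrt\sigma. \tag{4.10}$$
The first three bounds follow from (C.Gain), (3.4), Thm. 4.2(a) and $L\ge\sqrt{p/C_0}$. For the fourth, write
$$K_0=\Phi(c(x,x'))+\kappa p^{-1/2}\langle\hat x,\hat z'\rangle+\kappa p^{-1/2}\langle\hat z,\hat x'+\hat z'\rangle.$$
By (4.6), the first two terms have $L^2$ norm $\prec\delta+p^{-1/2}$ in $\omega'$, uniformly in $\omega$. The third term maps a unit function to a Gaussian variable whose standard deviation obeys the same bound. This proves (4.10).

In the setting of Remark 3.3, the remainder $R$ is unchanged and $K_0^\circ\prec\delta$, so (4.10) holds again. The rest of the proof uses no other property of $K_0$.

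**Step 2. Reduction to a finite expansion.** Let $\phi_a$ be orthonormal eigenfunctions of $T_0$ for the eigenvalues $\tau_a$ with $|\tau_a|>\sigma/\Lambda$. Define $P$ and $V$ as in Lemma 4.4, and put $\Theta=\operatorname{diag}(\sqrt d\,\tau_a)$. Bessel's inequality gives
$$P(\omega,\omega)\le\Lambda^2\sigma^{-2}\int|K_0(\omega,\cdot)|^2\prec\sigma^{-1}\le\sqrt d. \tag{4.11}$$
In particular, $V$ has at most $p^{o(1)}\sqrt d=o(n)$ columns.

If $|s_a|\le1$, then $\sum_as_a\overline{\phi_a(\omega')}\phi_a$ is the image under $T_0$ of a function of norm at most $\Lambda\sigma^{-1}P(\omega',\omega')^{1/2}$. By (4.10) and (4.11),
$$\sum_as_a\phi_a(\omega)\overline{\phi_a(\omega')}\prec p^{-c}/\sigma. \tag{4.12}$$
So the kernel $K_0-\sum_a\tau_a\phi_a\otimes\overline{\phi_a}$ is $\prec p^{-c}$, and its operator norm is at most $\sigma/\Lambda$. Apply (2.2) to it, and bound the diagonal of $V\Theta V^*$ by (4.11). Since $\sqrt d\,\sigma=1+\theta_*$, we obtain
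$$\|A_0-V\Theta V^*\|=o(1+\theta_*). \tag{4.13}$$

Truncating the test function $\varphi$ at height $\Lambda$ changes both sides of (iii) by $o(1)$, so assume $|\varphi|\le\Lambda$. Put $w_i=\varphi(\omega_i)/\sqrt n$ and $V_+=[V,w]$. By Lemma 2.3 and (4.11), $V_+^*V_+$ differs in norm by $o(1)$ from the Gram matrix of the family $((\phi_a),\varphi)$. By (4.11) and (4.12), this family also satisfies the bounds on $P$ required in Lemma 4.4. We define $\psi=\sum_a(V^*v)_a\phi_a$, so that $w^*VV^*v=\langle\psi,\varphi\rangle+o(1)$.

**Step 3. Conclusion.** By passing to subsequences, we may assume that $\theta_*$ is bounded or tends to infinity.

If $\theta_*$ is bounded, then $\sqrt d\,\eta\prec p^{-c}$ by (4.10), so Lemmas 4.3 and 4.4 apply. Part (iv) is the bound on $\|W\|$. Part (i) follows from (4.13), because $V$ has rank $o(n)$. Along a further subsequence, the hypotheses of Lemma 2.1 hold almost surely and $\theta_k$ converges. That lemma gives (ii). For fixed $k$, parts (i) and (ii) give $\lambda_k(A)=J(\theta_k)+o(1)$, and Lemma 2.1(b) gives (iii).

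If $\theta_*\to\infty$, then $\|W\|=o(\theta_*)$. When $\theta_*\le p^{c/2}$ this follows from Lemma 4.3. Otherwise (2.2) gives $\mathbb E\|W\|\prec\sqrt d\,\eta+1\prec p^{-c/2}\theta_*$. This proves (iv) and shows that $A=V\Theta V^*+o(\theta_*)$, so (ii) follows from Weyl's inequality. Under the hypothesis of (iii), $\lambda_k(A)\sim\theta_k$ is of order $\theta_*$. Hence $v=\theta_k^{-1}V\Theta V^*v+o(1)$. This implies $(\Theta-\theta_k)V^*v=o(\theta_*)$ and $v=VV^*v+o(1)$, which give (iii). ∎

## 5. Summary and Discussion

Thm. 3.2 determines when pairwise alignment errors may be treated as independent. To leading order, their dependence acts through a single linear kernel in the first harmonic, of strength $\theta_0\sim(2d\log(L/q)/p)^{1/2}$. For pure noise, the spectrum is that of the independent model when $\theta_0<1$. When $\theta_0>1$, the noise produces outliers that grow with $n$ as fast as those of a signal. A larger sample at the same edge density then cannot change which of the two comes first.

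The barrier in Corollary 3.6 concerns the leading eigenvector, least squares and the semidefinite relaxation. It is not information-theoretic. Part (d) already passes it, and the statistical threshold of the model is far lower [15].

We assumed white noise, rotations on the sampling grid, and a graph defined by a threshold on the correlation. Continuous or nonabelian groups would need a version of Lemma 4.1 for strongly correlated coordinates. Bounded degrees are not covered. Neither are thresholds on the distance, where fluctuations of the image norms enter. Condition (C.Gain) also excludes the case in which a few pairs of images can be aligned reliably while most cannot.

## Appendix A. Proofs for Sec. 3

*The constant $\kappa$.* Let $\mathcal E=\{\max\zeta\ge s\}$. Jensen's inequality gives $\exp(\lambda\mathbb E[\max\zeta\mid\mathcal E])\le q^{-1}Le^{\lambda^2/2}$, so $\mathbb E[\max\zeta\mid\mathcal E]\le\sqrt{2\log(L/q)}$. In the same way, $|\mathbb E[\bar\zeta\mid\mathcal E]|\le\sqrt{2\log(1/q)/L}\to0$. Conversely, $\mathbb E[\max\zeta\mid\mathcal E]\ge\max(s,\mathbb E\max\zeta)$, and this is asymptotic to $\sqrt{2\log(L/q)}$ by the Gaussian tail estimate.

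*Proof of Corollary 3.4.* Here $\delta=0$, and $\sqrt d\,T_0$ is $\theta_0$ times the projection onto the $m$ orthonormal coordinates of $\hat z$. Apply Thm. 3.2. ∎

*Proof of Corollary 3.5.* For $h=c(x,x')$ we have $\|h\|_\infty\le p^{-c}\min(d,p)^{-1/4}$. Since $\sum_t\partial_t\mathcal M(b)=\Pr(\max(b+\zeta)\ge s)$, Lemma 4.1(b) gives $\delta(h)\le\Lambda^C\|h\|_\infty$. So (C.Gain) holds by (3.4). The same lemma gives
$$|\Phi(h)-\nabla\Phi(0)\cdot h|\le\Lambda^C\|h\|_\infty^2=o(\sigma).$$
Thus $K_0=\kappa p^{-1/2}\langle\hat x+\hat z,\hat x'+\hat z'\rangle+o(\sigma)$ uniformly. The inner-product kernel has nonzero eigenvalues $1+\mu_k$. Its leading eigenfunction is $\langle\hat x+\hat z,w_1\rangle/\sqrt{1+\mu_1}$, whose squared inner product with $\varphi$ is $\mu_1/(1+\mu_1)$. By the gap assumption, $\psi$ is a multiple of this eigenfunction up to $o(1)$. ∎

*Proof of Corollary 3.6.* Write $h=c(x,x)=\beta\mathbf e_0+h'$, where $\mathbf e_0$ is the coordinate vector at $t=0$. Whiteness gives $\|h'\|_\infty\prec L^{-1/2}$, $\nabla\Phi(0)\cdot h'\prec1/L$ and $\hat x\to0$. Since $\sum_{t\ne0}e(t)=-1$, we have $\Phi(\beta\mathbf e_0)=\pi+O(1/L)$. Convexity of $\mathcal M$ gives $\delta(\beta\mathbf e_0)\le\beta\pi$. Lemma 4.1 then yields
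$$\delta\prec\pi+L^{-1/2},\qquad\Phi(h)=\pi+O_\prec(\pi L^{-1/2}+L^{-1}).$$
In the orthonormal pair $(u,\hat z)$, which spans its range,
$$T_0=\begin{pmatrix}\Phi(h)&\kappa\hat x/\sqrt L\\ \kappa\overline{\hat x}/\sqrt L&\kappa/\sqrt L\end{pmatrix}=\begin{pmatrix}\pi&0\\0&\kappa/\sqrt L\end{pmatrix}+o\big(\pi+\kappa/\sqrt L\big).$$
So (C.Gain) holds, and (a) follows from Thm. 3.2(iii).

For (b), let $s_*=\sqrt{2(1+\nu)\log L}$. The variable $\max(s,\max_{t\ne0}\zeta_t)$ is below $(1+\epsilon)s_*$ with probability tending to one. It is below $(1-\epsilon)s_*$ with probability smaller than any power of $L$. Hence
$$\pi=L^{\nu-(\sqrt{1+\nu}-b)^2+o(1)}.$$
If $b>b_c$, both $d\pi^2$ and $\pi\sqrt L/\kappa$ diverge, and (a) applies. If $b<b_c$, one of them tends to zero. Along a subsequence, either $\pi\sqrt L/\kappa\to0$ and (a) applies, or $\theta_*\to0$ and so $\|\psi\|\to0$.

For (c), Thm. 3.2(iv) gives $\|A/\theta_0-\hat Z\hat Z^*/n\|\to0$, where $\hat Z=(\hat Z_i)$. Every feasible matrix has trace $n$. Comparing $S$ with $gg^*$ therefore gives
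$$\sum_{i,j}|\hat Z_i||\hat Z_j|\big(1-\operatorname{Re}(\bar g_iS_{ij}g_j)\big)=o(n^2).$$
The last factor is at least $\frac12|S_{ij}-g_i\bar g_j|^2$. The proportion of indices with $|\hat Z_i|<\epsilon$ is at most $\epsilon^2+o(1)$, so (c) follows.

For (d), we have $K_0^\circ=\big(\pi+O_\prec(\pi L^{-1/2}+L^{-1})\big)\,u\otimes\bar u$. So $\sigma\sim\pi+d^{-1/2}$, while $\delta^2\prec\pi^2+1/L$ and $\eta\prec L^{-3/4}+\pi L^{-1/4}$. The conditions of Remark 3.3 hold, and Thm. 3.2(iii) gives the formula. ∎

## Appendix B. Lemma in Sec. 4

*Proof of Lemma 4.4.* By Lemma 2.3, $\|V\|$ is bounded in probability. By Lemma 4.3, it then suffices to show that, for some fixed $k$,
$$\mathbb E\operatorname{Tr}(V^*N_\ell V)^{2k}=\mathbb E\operatorname{Tr}(VV^*N_\ell)^{2k}\to0.$$
This is a sum over closed walks in which $2k$ steps of weight $P/n$ alternate with non-backtracking walks of $\ell$ steps of weight $R/\sqrt d$. A $P$-step may be a loop. There are boundedly many shapes.

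The walks in which all $P$-steps are loops sum to $\operatorname{Tr}(\Delta N_\ell)^{2k}$, where $\Delta$ is the diagonal of $VV^*$. Since $\|\Delta\|\prec\sqrt d/n$, Lemma 4.3 shows that this has expectation $\prec n^{1-k}$.

For any other shape, cut the walk into chains at the vertices visited more than once. The vertex of a loop is such a vertex. Define the *value* of a chain as the integral of its weight over its interior points, multiplied by $n$ for each such point. Put $\mathcal T=nT_R/\sqrt d$. By Thm. 4.2(b), $\mathcal Tf\prec p^{-c}\|f\|$ for deterministic $f$. There are four kinds of chains.

1. A single $R$-step has value $R/\sqrt d$.
2. A single $P$-step has value $\prec q/\sqrt d$ if it is a loop, and $\prec p^{-c}q/\sqrt d$ otherwise.
3. For a chain of $j\ge2$ $R$-steps, integrate alternate points using $R*R\prec q^2\eta^2$, and use $\int|R_1|\prec q$ for a leftover step. The arguments of each $R*R$ are distinct because the chain does not backtrack. The value is $\prec n^{j-1}d^{-j/2}q^j\eta^{j-1}\le p^{-c}q/\sqrt d$.
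4. A chain with at least one $P$-step and $j\ge1$ $R$-steps has value
$$n^{-1}\sum_{a,b}\mathcal T^{j'}\phi_a(\omega)\,M_{ab}\,\overline{\mathcal T^{j''}\phi_b(\omega')},$$
where $M$ is deterministic and $\|M\|\le C\|\mathcal T\|^{j-j'-j''}$. Since $\sum_a\|\phi_a\|^2\prec\sqrt d$, we have $\sum_a|\mathcal T^i\phi_a(\omega)|^2\prec p^{-2ci}\sqrt d$ for every $i\ge0$. The value is therefore $\prec p^{-cj}q/\sqrt d$, even if $\omega=\omega'$.

If no vertex is repeated, cut at an arbitrary one. Case 4 bounds the contribution by $p^{o(1)-2ck}\sqrt d$, which tends to zero for large $k$.

Otherwise there are $v\ge1$ cut vertices and at least $2v$ chains, each of which supplies a factor $d^{-1/2}$. Some chain contains a $P$-step that is not a loop, and it supplies a further factor $p^{-c}q$. The other chains form a walk through all the cut vertices, so they contain a spanning tree. Each chain in this tree supplies a factor $q$, either pointwise or, in case 1, by integration as in (4.8). All remaining factors are $\prec1$. The contribution of the shape is thus $\prec n^vd^{-v}q^vp^{-c}=p^{-c}$. ∎
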